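# A Short Proof that Randomized Response with Prior Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

*Randomized Response with Prior* (`RRWithPrior`) privatizes a label by running randomized response on the labels that a given prior deems most likely. Ghazi, Golowich, Kumar, Manurangsi, and Zhang proved that no $\varepsilon$-differentially private algorithm returns the true label with higher probability. Their proof classifies the vertices of a linear programming relaxation. We prove the same theorem, for every prior and every $\varepsilon\ge 0$, by a chain of three elementary inequalities. The argument uses no linear programming, convexity, or outside result. It also gives the exact optimum under $(\varepsilon,\delta)$-differential privacy.

## 1 Introduction

Randomized response [13] is a basic way to release a label with differential privacy (DP) [2, 3]. Its accuracy falls as the number of possible labels grows, so when a prior is available it pays to discard the unlikely ones. The `RRWithPrior` algorithm of Ghazi et al. [4], designed for deep learning with private labels, keeps the $k$ most likely labels for the best choice of $k$. Their main theorem [4, Theorem 3] says that this is optimal among *all* $\varepsilon$-DP algorithms.

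The proof in [4] is the simplest earlier one we know of. It describes all private algorithms by a linear program (LP) and relaxes this to a second LP on the diagonal of the transition matrix. It then invokes the existence of an optimal vertex and lists the vertices. That last step requires deciding which constraints can be tight together and solving the resulting linear systems.

Related results also depend on a structural description of the optimizers. Kalantari, Sankar, and Sarwate [8] had earlier studied the same tradeoff for sets of priors, using a coloring argument on the transition matrix, and found that optimal mechanisms suppress unlikely symbols. Kairouz, Oh, and Viswanath [7] reduce a broad class of such problems to an LP over staircase mechanisms, on which Ravi [12] builds. Later work on label DP for regression [5] and for imbalanced classes [9] also proceeds through LPs.

In this note we bound an arbitrary private algorithm directly (Theorem 2). Let $w$ be the success probability of `RRWithPrior`, and cut the prior at height $t=e^{-\varepsilon}w$. The prior mass above the cut is at most $w-t$. Move all of that mass to the label $j$ on which the algorithm succeeds most often; this can only help the algorithm. Now $j$ has weight at most $w$, and every other label has weight at most $e^{-\varepsilon}w$. The factor $e^{-\varepsilon}$ pays for replacing each input by $j$. What remains is $w$ times the total probability of the outputs on input $j$.

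### 1.1 Application to Approximate Differential Privacy

Ghazi et al. ask whether allowing $\delta>0$ can improve accuracy. For the probability of returning the true label, the same proof gives an exact answer: the optimum rises from $w$ to $\delta+(1-\delta)w$ (Theorem 3).

## 2 Preliminaries

Fix an integer $K\ge1$ and a real $\varepsilon\ge0$, and write $[K]=\{1,\dots,K\}$. A *randomizer* is a randomized algorithm whose input and output are labels in $[K]$. A *prior* is a probability distribution $\mathbf p=(p_1,\dots,p_K)$ on $[K]$; ties and zero entries are allowed.

**Definition 2.1** (Differential privacy [2, 3]). Let $\delta\in[0,1]$. A randomizer $\mathtt R$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathtt R(y)\in S]\le e^{\varepsilon}\Pr[\mathtt R(y')\in S]+\delta\qquad\text{for all } y,y'\in[K]\text{ and } S\subseteq[K].$$
It is *$\varepsilon$-DP* if this holds with $\delta=0$.

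The prior is public, so a randomizer may depend on it in any way.

## 3 Randomized Response with Prior

We recall the algorithm of [4] and then prove its optimality.

### 3.1 Algorithm: `RRWithPrior`

For $k\in[K]$, let $Y_k$ consist of $k$ labels of largest prior probability, with any rule for ties, and set
$$w_k:=\frac{e^\varepsilon}{e^\varepsilon+k-1}\sum_{y\in Y_k}p_y .$$

> **Algorithm 1: `RRWithPrior`** [4]
>
> **Input:** a label $y\in[K]$. **Parameters:** $\varepsilon$ and $\mathbf p$.
>
> 1. Fix a $k$ that maximizes $w_k$, without looking at $y$.
> 2. If $y\in Y_k$, return $y$ with probability $\frac{e^\varepsilon}{e^\varepsilon+k-1}$, and each other member of $Y_k$ with probability $\frac{1}{e^\varepsilon+k-1}$.
> 3. Otherwise, return a uniformly random member of $Y_k$.

#### 3.1.1 Privacy Analysis

The algorithm belongs to the class it is compared against. Appendix A contains the routine check.

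**Lemma 1** ([4]). *`RRWithPrior` is $\varepsilon$-DP.*

### 3.2 Optimality of `RRWithPrior`

The success probability of a randomizer $\mathtt R$ on a label drawn from $\mathbf p$ is
$$\operatorname{Obj}_{\mathbf p}(\mathtt R):=\sum_{y\in[K]}p_y\Pr[\mathtt R(y)=y].$$
Algorithm 1 succeeds with probability $e^\varepsilon/(e^\varepsilon+k-1)$ on inputs in $Y_k$, and never on other inputs. Hence
$$\operatorname{Obj}_{\mathbf p}(\mathtt{RRWithPrior})=w,\qquad\text{where } w:=\max_{k\in[K]}w_k .$$

**Theorem 2** ([4, Theorem 3]). *For every prior $\mathbf p$ and every $\varepsilon$-DP randomizer $\mathtt R$,*
$$\operatorname{Obj}_{\mathbf p}(\mathtt R)\le\operatorname{Obj}_{\mathbf p}(\mathtt{RRWithPrior}).$$

The ingredients of the proof have precedents. Its last step is one of the constraints of the relaxed LP in [4], and the input with the highest success probability is already singled out in [8]. Subtracting the optimal value of a ratio is the standard device of fractional programming [1], and comparing terms with a threshold is familiar from the Neyman–Pearson lemma [11]. Inequality (2) below can also be read as a case of the duality for ordered weighted $\ell_1$ norms, which Zeng and Figueiredo [14] derive from the vertices of the unit ball. Our contribution is the direct argument, which assumes none of these results.

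*Proof of Theorem 2.* Let $t:=e^{-\varepsilon}w$ and $Y:=\{y:p_y>t\}$. Then
$$\sum_{y\in Y}(p_y-t)\le w-t. \tag{1}$$
Indeed, if $Y$ is empty, this says $t\le w$. Otherwise $Y=Y_k$ for $k=|Y|$, and $w_k\le w$ reads $\sum_{y\in Y}p_y\le w+(k-1)t$, which is (1).

Let $a_y:=\Pr[\mathtt R(y)=y]$, and choose $j$ with $a_j$ largest. Using first $0\le a_y\le a_j$ and then (1),
$$\sum_{y}p_ya_y\;\le\; a_j\sum_{y\in Y}(p_y-t)+t\sum_y a_y\;\le\; w\,a_j+t\sum_{y\ne j}a_y. \tag{2}$$
Privacy gives $t\,a_y\le te^\varepsilon\Pr[\mathtt R(j)=y]=w\Pr[\mathtt R(j)=y]$. Therefore
$$\operatorname{Obj}_{\mathbf p}(\mathtt R)=\sum_y p_ya_y\le w\sum_y\Pr[\mathtt R(j)=y]=w. \qquad\blacksquare$$

## 4 Application: Approximate Differential Privacy

Inequality (2) holds for any numbers with $0\le a_y\le a_j$, since privacy entered only afterwards. This lets us handle $\delta>0$ by subtracting $\delta$ from each success probability. The prior-free version of the problem, with error measured on the worst input, was solved by Holohan, Leith, and Mason [6]. The device of revealing the input with probability $\delta$ is standard; see, e.g., [7].

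**Theorem 3.** *For every prior $\mathbf p$ and every $\delta\in[0,1]$, the maximum of $\operatorname{Obj}_{\mathbf p}(\mathtt R)$ over all $(\varepsilon,\delta)$-DP randomizers $\mathtt R$ is $\delta+(1-\delta)w$.*

*Proof.* Let $\mathtt M$ return its input with probability $\delta$ and run `RRWithPrior` otherwise. Its success probability is $\delta+(1-\delta)w$. It is $(\varepsilon,\delta)$-DP because, by Lemma 1,
$$\Pr[\mathtt M(y)\in S]\le\delta+(1-\delta)e^\varepsilon\Pr[\mathtt{RRWithPrior}(y')\in S]\le\delta+e^\varepsilon\Pr[\mathtt M(y')\in S].$$

Conversely, let $\mathtt R$ be $(\varepsilon,\delta)$-DP. Put $a_y:=\max\{\Pr[\mathtt R(y)=y]-\delta,\,0\}$, and choose $j$ with $a_j$ largest. If $a_j=0$, then $\operatorname{Obj}_{\mathbf p}(\mathtt R)\le\delta$ and we are done. Otherwise $a_j=\Pr[\mathtt R(j)=j]-\delta$. Privacy gives $a_y\le e^\varepsilon\Pr[\mathtt R(j)=y]$ for every $y$, so (2) yields
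$$\operatorname{Obj}_{\mathbf p}(\mathtt R)-\delta\le\sum_yp_ya_y\le w\,a_j+t\sum_{y\ne j}a_y\le w\Big(\sum_y\Pr[\mathtt R(j)=y]-\delta\Big)=(1-\delta)w. \qquad\blacksquare$$

## 5 Conclusions and Future Directions

The optimality of `RRWithPrior` follows from one threshold on the prior and a comparison with one input. No description of the polytope of private mechanisms is needed, for either pure or approximate DP.

Two questions remain. First, can a similar argument replace the vertex analysis used for regression losses [5], or for the more general decision problems of [10]? Second, Theorem 3 concerns the accuracy of a single released label. It does not determine how much $\delta>0$ can improve the test accuracy of a trained model, which is the broader question raised in [4].

## References

[1] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

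[2] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[4] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. In *NeurIPS*, 2021. arXiv:2102.06062.

[5] B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, and C. Zhang. Regression with label differential privacy. In *ICLR*, 2023. arXiv:2212.06074.

[6] N. Holohan, D. Leith, and O. Mason. Differentially private response mechanisms on categorical data. arXiv:1505.07254, 2015.

[7] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 17, 2016. arXiv:1407.1338.

[8] K. Kalantari, L. Sankar, and A. D. Sarwate. Robust privacy-utility tradeoffs under differential privacy and Hamming distortion. arXiv:1601.06426, 2016.

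[9] H. Liu and Y. Ding. BlockRR: A unified framework of RR-type algorithms for label differential privacy. arXiv:2602.03277, 2026.

[10] S.-H. Nam, H.-Y. Park, and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319, 2026.

[11] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

[12] N. Ravi. Structure and complexity of optimal locally private channels for M-ary hypothesis testing. arXiv:2612.28090, 2026.

[13] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60(309):63–69, 1965.

[14] X. Zeng and M. A. T. Figueiredo. The ordered weighted $\ell_1$ norm: Atomic formulation, projections, and algorithms. arXiv:1409.4271, 2014.

## A Missing Proofs

*Proof of Lemma 1.* The set $Y_k$ does not depend on the input, and labels outside it are never returned. Put $Z:=e^\varepsilon+k-1$. On any input, each label of $Y_k$ is returned with probability $1/Z$, $1/k$, or $e^\varepsilon/Z$. Since $k\le Z\le ke^\varepsilon$, all three values lie in $[1/Z,\,e^\varepsilon/Z]$. Changing the input therefore changes the probability of each output by a factor of at most $e^\varepsilon$. Summing over the outputs in $S$ gives Definition 2.1 with $\delta=0$. $\blacksquare$
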